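# On High-SNR Estimation Error Outage at Every Threshold for Vector Gauss–Markov Signals Sent Over Rayleigh Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector Gauss–Markov process, with invertible transition matrix and positive definite process noise, is sent uncoded over an i.i.d. fading channel. The receiver knows the channel and runs the Kalman filter. For scalar signals, Parseh and Kansanen described the steady-state law of the error variance by an integral equation, and found the high-SNR Rayleigh outage probability for thresholds below the process noise variance. We treat every dimension. For every unitarily invariant fading law and every SNR, we give upper and lower bounds of the same form on the steady-state distribution at generic thresholds. We then consider Rayleigh MIMO channels with any number of receive antennas, and scalar gains whose distribution function is asymptotic to a power at zero. For these, the outage probability of the mean square error is asymptotic to $\Lambda\,\mathrm{SNR}^{-\delta}$ at every positive threshold below the signal power, with at most one exception. We give formulas for $\delta$ and $\Lambda$, and determine the logarithmic asymptotics at the exception. The diversity order $\delta$ is a staircase in the threshold and can exceed the spatial diversity of the channel by any factor.

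**Index Terms:** Kalman filter, random Riccati equation, outage probability, diversity order, MIMO fading.

## I. Introduction

Remote monitoring and control leave little time for channel coding, so the state of a system is often transmitted as an analog signal. Over a fading channel, the error covariance of the receiver's Kalman filter is then random. A natural measure of reliability is the probability that the error exceeds a threshold, called the estimation error outage or distortion outage [1], [2].

The covariance follows a random Riccati equation. Its convergence in law was proved by Bougerol [3] under ergodicity, observability, controllability and moment conditions. Bounds on its mean under fading are given in [4]. For packet erasures, convergence is studied in [5], and Kar and Moura [6] obtain the exponents of rare events by counting the erasures needed to produce them.

The closest work is that of Parseh and Kansanen [1], on scalar signals. Their main theorem states that the error variance converges in law and that the limiting density solves an integral equation. For Rayleigh fading and thresholds below the process noise variance, they deduce that the outage probability decays like the inverse SNR, and they find the coefficient. Parseh, Kansanen and Slock [7] consider vector signals with orthogonal space-time codes. They show that the full spatial diversity is achieved, and they bound the coding gain from both sides. Further scalar bounds appear in [8]. For a single channel use, the exponent of the event that several eigenmodes fade goes back to Zheng and Tse [9]. Mehana and Nosratinia [10] used it to find a staircase for the diversity of the MMSE receiver.

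In this paper we determine which sequences of faded eigenmodes can produce a given error. Counting bad channel uses is the idea of [6], and counting faded eigenmodes is that of [9], [10]. The new ingredients are the solution of the resulting extremal problem for the matrix Riccati recursion, and estimates that remain sharp where the diversity order jumps. Throughout, the transition matrix is invertible and the process noise is positive definite.

Section II gives the model. Theorem 1 in Section III extends the convergence theorem of [1] to vector signals under unitarily invariant fading, and gives two-sided estimates of the limit in place of an implicit equation. Theorem 2 in Section IV gives the exact high-SNR outage asymptotics at every threshold below the signal power, for Rayleigh MIMO channels and for scalar gains with a power law at zero. The second class includes orthogonal space-time coding. The outage law of [1] is the first step of the scalar staircase, and we also correct its remainder term. The proofs of both theorems are in the appendices.

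## II. System Model and Problem Definition

Consider
$$x(n)=Ax(n-1)+u(n),\qquad y(n)=H(n)x(n)+v(n),$$
where $x(n)\in\mathbb C^d$ and $x(0)\sim\mathcal{CN}(0,M(0))$. The noises $u(n)\sim\mathcal{CN}(0,Q)$ and $v(n)\sim\mathcal{CN}(0,\lambda I)$ are white, $A$ is invertible, and $Q\succ0$. The SNR is proportional to $1/\lambda$. The matrices $H(n)$ are i.i.d. and known at the receiver. The channel, the noises and $x(0)$ are mutually independent.

The fading is assumed *isotropic*: the law of $G=H^*H$ is invariant under unitary conjugation, and $\Pr(G\ne0)>0$. For $d=1$ every fading law that is not identically zero qualifies. We may write $G=U\operatorname{diag}(g_1,\dots,g_d)U^*$, where $g_1\le\dots\le g_d$ and $U$ is Haar distributed and independent of the eigenvalues. Put $g_0=0$ and $F_k(t)=\Pr(g_k\le t)$.

With $\Gamma(n)=G(n)/\lambda$, the prediction and estimation error covariances satisfy
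$$P(n)=AM(n-1)A^*+Q,\qquad M(n)=\big(P(n)^{-1}+\Gamma(n)\big)^{-1}.$$
This update is increasing in $M(n-1)$ and in $\lambda$.

To describe the steady state, extend the channel to negative times and let the subscript $j$, the *lag*, refer to time $-j$:
$$P_j=AM_{j+1}A^*+Q,\quad M_j=(P_j^{-1}+\Gamma_j)^{-1},\quad \Gamma_j=U_j\operatorname{diag}(\gamma_{j,1},\dots,\gamma_{j,d})U_j^*.\tag{1}$$
Here $0=\gamma_{j,0}\le\gamma_{j,1}\le\dots\le\gamma_{j,d}$. We define $M_j$ as the increasing limit, as $n\to\infty$, of the solution started from zero at lag $n$. It depends only on the channels at lags $j,j+1,\dots$, and its law does not depend on $j$. The outage probability at threshold $D$ is
$$P_{\rm out}(D)=\Pr(\operatorname{tr}M_0\ge D).$$

For a Hermitian matrix $Y$, we write $\mu_p(Y)$ for its $p$-th largest eigenvalue and $n_+(Y)$ for its number of positive eigenvalues. The norm $\|\cdot\|$ of a matrix is the operator norm.

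## III. Statistical Properties of the Instantaneous Estimation Error Covariance

### A. Fade Patterns and Their Levels

Let
$$Q_j=A^jQA^{*j},\qquad \Sigma_j=\sum_{0\le i<j}Q_i,\qquad D_{\max}=\lim_{j\to\infty}\operatorname{tr}\Sigma_j .$$
The signal power $D_{\max}$ is finite exactly when $A$ has spectral radius below one. In that case $M_j\preceq P_j\preceq\Sigma_\infty$. We consider thresholds $0<D<D_{\max}$.

A *pattern* is a sequence of integers $\mathbf k=(k_0,k_1,\dots)$ with $d\ge k_0\ge k_1\ge\dots\ge0$. It represents the loss of $k_j$ eigenmodes at lag $j$. It is *finite* if it is eventually zero, and then we put $F_{\mathbf k}(t)=\prod_jF_{k_j}(t)$. The *level* of a pattern is
$$T(\mathbf k)=\sup_{\Pi_0\succeq\Pi_1\succeq\cdots}\ \sum_{j\ge0}\operatorname{tr}(\Pi_jQ_j),\tag{2}$$
where $\Pi_j$ is an orthogonal projection of rank $k_j$. For a finite pattern, put $\ell_p=\#\{j:k_j\ge p\}$. Then (2) is the maximum of $\sum_p w_p^*\Sigma_{\ell_p}w_p$ over orthonormal bases $w_1,\dots,w_d$.

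There are countably many levels. The following properties are immediate from (2) and $Q_j\succ0$.

- $T$ is increasing in the entrywise order, and strictly increasing where it is finite.
- $T(\mathbf k)$ is the supremum of the levels of the finite truncations of $\mathbf k$.
- If $\mathbf k$ is not finite, then $T(\mathbf k)\ge D_{\max}/d$.

Let $\mathcal K(D)$ be the set of minimal finite patterns with $T(\mathbf k)>D$. It is nonempty for $D<D_{\max}$. It is finite, because a set of vectors $(\ell_p)\in\mathbb N^d$ has finitely many minimal elements (Dickson's lemma).

### B. The Steady-State Distribution

**Theorem 1.** *For every isotropic fading law and every $\lambda>0$, the following hold.*

*(i) $M_0$ is almost surely finite, and $M(n)$ converges in law to $M_0$ for every $M(0)$.*

*(ii) Let $B$ be Hermitian, with $B\prec\Sigma_J$ for some $J$ and $B-\Sigma_j$ nonsingular for all $j\ge0$. Put $k_j=n_+(B-\Sigma_j)$. Then*
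$$K^{-1}F_{\mathbf k}(\lambda/K)\le\Pr(M_0\succ B)\le F_{\mathbf k}(K\lambda).\tag{3}$$

*(iii) If $D\in(0,D_{\max})$ is not a level, then*
$$K^{-1}\max_{\mathbf k\in\mathcal K(D)}F_{\mathbf k}(\lambda/K)\le P_{\rm out}(D)\le\sum_{\mathbf k\in\mathcal K(D)}F_{\mathbf k}(K\lambda).\tag{4}$$
*The lower bound also holds when $D\in(0,D_{\max})$ is a level.*

*The constant $K$ depends only on $A$, $Q$ and the threshold $B$ or $D$. It depends neither on $\lambda$ nor on the fading law.*

*Proof.* See Appendix A. ∎

Part (i) is a variant of the result of [3] without moment conditions. The new statements are (ii) and (iii). They determine these probabilities up to a constant factor and a constant shift of the SNR in decibels.

## IV. Outage Probability for High SNR

### A. Diversity Order and Coding Gain

We now consider two channel models. In each, $m$ is the dimension of the kernel of $G$, $\mathcal A$ is the set of possible numbers of faded modes, $c_k$ is the cost of fading $k$ modes, and $\theta$ is the least positive cost.

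**(R) Rayleigh MIMO.** $H$ is $r\times d$ with i.i.d. $\mathcal{CN}(0,1)$ entries, for any $r\ge1$. Put
$$m=(d-r)^+,\quad \mathcal A=\{m,\dots,d\},\quad c_k=k(r-d+k)^+,\quad\theta=|r-d|+1.$$
For $r\ge d$, also put $b=\binom r{d-1}/\theta!$.

**(S) Scalar gain.** $G=gI$, where $\Pr(g\le t)\sim bt^\theta$ as $t\downarrow0$, for some $b,\theta>0$. Put $m=0$, $\mathcal A=\{0,d\}$, $c_0=0$, and $c_k=\theta$ for $k\ge1$.

The cost of a pattern is $c(\mathbf k)=\sum_jc_{k_j}$. Define
$$\delta(D)=\min\{c(\mathbf k):T(\mathbf k)>D\}.\tag{5}$$

To define the leading constant, we allow infinite eigenvalues in (1). With $S=U\operatorname{diag}((1+\gamma_p)^{-1})U^*$,
$$(P^{-1}+\Gamma)^{-1}=S^{1/2}\big(S^{1/2}P^{-1}S^{1/2}+I-S\big)^{-1}S^{1/2}.\tag{6}$$
The middle matrix is positive definite whenever $0\preceq S\preceq I$. Hence (6) is continuous in $P\succ0$, $U$ and $\gamma\in[0,\infty]^d$.

For $k\in\mathcal A$ we define a measure $\nu_k$ on pairs $(U,\gamma)$. Under $\nu_k$, the matrix $U$ is Haar distributed, $\gamma_p=0$ for $p\le m$, and $\gamma_p=\infty$ for $p>k$. For $k=m$ this describes a probability measure. In (S) with $k=d$, the $\gamma_p$ share a common value $s>0$ with density $b\theta s^{\theta-1}$. In (R), the ordered values $\gamma_{m+1},\dots,\gamma_k>0$ have density
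$$\frac{Z_{d-k,\,a+2(k-m)}}{Z_{d-m,\,a}}\prod_{m<p\le k}\gamma_p^{a}\prod_{m<p<q\le k}(\gamma_q-\gamma_p)^2,\tag{7}$$
where $a=|r-d|$ and $Z_{N,a}=\prod_{i=1}^N(i-1)!\,(a+i-1)!$.

Let $\pi$ be the law of the decreasing limit of $M_0$ as $\lambda\downarrow0$. If $m=0$, it is the point mass at zero, since $M_0\preceq\Gamma_0^{-1}$.

If $\delta(D)=0$, put $\Lambda(D)=\pi\{M:\operatorname{tr}M\ge D\}$. Otherwise take an integer $J>\delta(D)/\theta$ and put
$$\Lambda(D)=\sum_{\mathbf k}(\nu_{k_0}\otimes\dots\otimes\nu_{k_J}\otimes\pi)\{\operatorname{tr}M_0\ge D\}.\tag{8}$$
The sum is over the finitely many patterns with entries in $\mathcal A$ and cost $\delta(D)$. In (8), $M_0$ is computed from (1), with the channel at lag $j$ distributed according to $\nu_{k_j}$ and $M_{J+1}$ according to $\pi$.

Call $D$ *exceptional* in (R) if $r\ge d$ and $Q=DI$, and in (S) if $D=\operatorname{tr}Q$.

**Theorem 2.** *Assume (R) or (S), and let $0<D<D_{\max}$. If $D$ is not exceptional, then $0<\Lambda(D)<\infty$ and*
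$$P_{\rm out}(D)\sim\Lambda(D)\,\lambda^{\delta(D)}\qquad(\lambda\downarrow0).\tag{9}$$
*If $D$ is exceptional, then $\delta(D)=2\theta$ and*
$$P_{\rm out}(D)\sim\theta b^2\,\mathbb E[\xi^\theta]\,\lambda^{2\theta}\log(1/\lambda).\tag{10}$$
*In (S), $\xi=\operatorname{tr}(AA^*)/\operatorname{tr}(Q^2)$. In (R), $\xi=|\phi_0^*A\phi_1|^2/D^2$, where $\phi_0,\phi_1$ are independent uniform unit vectors in $\mathbb C^d$.*

*Proof.* See Appendices B and C. ∎

For $m=0$, the constant (8) is an explicit finite-dimensional integral. For $r<d$ it involves the law $\pi$ of the noiseless filter, which we do not evaluate.

### B. Special Cases and Correlated Fading

In model (S), formula (5) gives
$$\delta(D)=k\theta\qquad\text{for }\operatorname{tr}\Sigma_{k-1}\le D<\operatorname{tr}\Sigma_k .$$
An orthogonal space-time code over an $N_t\times N_r$ Rayleigh channel yields (S) with $\theta=N_tN_r$. The spatial diversity is therefore the exact order only for $D<\operatorname{tr}Q$. In that range $\Lambda(D)=bs^\theta$, where $s$ solves $\operatorname{tr}(Q^{-1}+sI)^{-1}=D$.

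The setting of [1] is the following case.

**Corollary 1.** *Let $d=1$, $A=\rho\ne0$, $Q=\sigma_u^2$, and let the fading be Rayleigh. If $\Sigma_{k-1}\le D<\Sigma_k$ and $D\notin\{0,\sigma_u^2\}$, then $P_{\rm out}(D)\sim\Lambda_k(D)\lambda^k$, where*
$$\Lambda_1(D)=\frac1D-\frac1{\sigma_u^2},\qquad \Lambda_k(D)=\int_D^{\Sigma_k}\Lambda_{k-1}\Big(\frac{t-\sigma_u^2}{|\rho|^2}\Big)\frac{dt}{t^2}.$$
*Moreover, for $0<D\le\sigma_u^2$,*
$$P_{\rm out}(D)=\Big(\frac1D-\frac1{\sigma_u^2}\Big)\lambda+\Big(\frac{|\rho|^2}{\sigma_u^4}+o(1)\Big)\lambda^2\log\frac1\lambda.\tag{11}$$

*Proof.* Here $\nu_1$ is Lebesgue measure in $\gamma$, and the only pattern of cost $k$ consists of $k$ ones. Substitute $1/t=1/D-\gamma_{0,1}$ in (8). The condition $M_0\ge D$ becomes $M_1\ge(t-\sigma_u^2)/|\rho|^2$, which gives the formulas for $\Lambda_k$.

For $D\le\sigma_u^2$, conditioning on $P_0$ gives $1-P_{\rm out}(D)=e^{-\lambda/D}\,\mathbb E e^{\lambda/P_0}$, as in [1]. Hence
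$$1-P_{\rm out}(D)=e^{-\lambda(1/D-1/\sigma_u^2)}\big(1-P_{\rm out}(\sigma_u^2)\big),$$
and (11) follows from (10). ∎

Equation (11) confirms the leading term in [1, Lemma 4]. It also shows that the remainder $O(\lambda^2)$ given there lacks a logarithm.

In model (R), long fades of a few modes compete with short fades of many. Take $d=r=2$, $Q=I$ and $A=I/\sqrt2$, so that $T(\mathbf k)=\sum_j2^{-j}k_j$ and $c(\mathbf k)=\sum_jk_j^2$. The staircase begins as follows.

| $D$ | $(0,1)$ | $[1,\frac32)$ | $[\frac32,\frac74)$ | $[\frac74,2)$ | $[2,\frac52)$ | $[\frac52,\frac{11}4)$ |
|---|---|---|---|---|---|---|
| $\delta(D)$ | 1 | 2 | 3 | 4 | 5 | 6 |
| A cheapest pattern | (1) | (1,1) | (1,1,1) | (2) | (2,1) | (2,1,1) |

Away from its jumps, the Rayleigh staircase needs neither independence nor isotropy.

**Corollary 2.** *Let $H(n)$ be a stationary Gaussian sequence of complex $r\times d$ matrices, with any mean, such that every finite set of its entries has a density. Let $\delta$ be as in model (R). At every continuity point $D\in(0,D_{\max})$ of $\delta$, the ratio $P_{\rm out}(D)/\lambda^{\delta(D)}$ stays between two positive constants as $\lambda\downarrow0$.*

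*Proof.* See the end of Appendix C. ∎

## V. Conclusions

For invertible dynamics, positive definite process noise and isotropic fading, the steady-state law of the Kalman error covariance is governed by fade patterns. The pattern needed to exceed a generic matrix threshold $B$ is read from the inertia of the matrices $B-\Sigma_j$. The mean square error that a pattern can produce is its level (2). For models (R) and (S), this gives the exact high-SNR outage asymptotics at every positive threshold below the signal power. The memory of the source supplies time diversity without coding or delay, and the amount depends on the tolerated error.

## Appendix A: Proof of Theorem 1

We first establish the steady state, by a contraction argument of the kind used in [3]. We then prove one upper and one lower estimate for the recursion.

**Lemma 1.** *Part (i) of Theorem 1 holds.*

*Proof.* Cut time into blocks of $d$ channel uses. Let $\beta_i\in[0,\infty]$ be the least number such that $AMA^*\preceq\beta_iQ$ at the end of block $i$, whatever the covariance at its start.

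By isotropy, for a fixed $z\ne0$ we have $Hz\ne0$ almost surely on $\{H\ne0\}$. So each nonzero $H(i)$ almost surely lowers the dimension of $\bigcap_{1\le l<i}\ker(H(l)A^l)$, until this dimension is zero. With probability at least $\Pr(G\ne0)^d$, there are therefore matrices $W_l$ with $\sum_{l=1}^dW_lH(l)A^l=A^d$. The error of the estimator $\sum_lW_ly(l)$ of $x(d)$ then does not involve $x(0)$. Optimality of the Kalman filter gives $\Pr(\beta_i<\infty)\ge\Pr(G\ne0)^d$. By independence, almost surely
$$\liminf_{i\to-\infty}\beta_i<\infty\quad\text{and}\quad\liminf_{i\to+\infty}\beta_i<\infty.\tag{12}$$
The first property makes the increasing limits $M_j$ finite. In particular, the solution $M(n)$ with $M(0)=0$ converges in law to $M_0$.

Let $M'(n)\succeq M(n)$ be another solution. Let $\epsilon_n\ge0$ be the least number with $P'(n)\preceq(1+\epsilon_n)P(n)$. Then $M'(n)\preceq(1+\epsilon_n)M(n)$, so
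$$P'(n+1)\preceq P(n+1)+\epsilon_nAM(n)A^*.$$
Thus $\epsilon_{n+1}\le\epsilon_n$ always, and $\epsilon_{n+1}\le\epsilon_n\beta_i/(1+\beta_i)$ if $n$ ends a block $i$ with $\beta_i<\infty$. By (12), $\epsilon_n\to0$ almost surely, so $M'(n)$ has the same limit law. ∎

Put $X_j=A^jM_jA^{*j}$ and $L_j=A^j(P_j-M_j)A^{*j}\succeq0$. From (1) and $M_j^{-1}\succeq\Gamma_j$,
$$X_j=X_{j+1}+Q_j-L_j,\qquad \mu_p(X_j)\le\|A\|^{2j}/\gamma_{j,p}.\tag{13}$$
For a pattern $\mathbf k$, put $k_{-1}=d$ and call $j\ge0$ a *corner* if $k_j<k_{j-1}$. Let $\tau$ be the minimum of $\gamma_{j,k_j+1}$ over the corners, with $\tau=\infty$ if there are none.

**Lemma 2.** *Let $\mathbf k$ be constant from index $J$ on, with $T(\mathbf k)<\infty$. For almost every channel realization there are orthogonal projections $\Pi_0\succeq\Pi_1\succeq\cdots$ of ranks $k_j$ such that*
$$\operatorname{tr}M_0+\sum_{j\ge0}\operatorname{tr}(\Pi_jL_j)\le T(\mathbf k)+\frac{C_J}{\tau},\qquad C_J=d\max(1,\|A\|)^{2J}.\tag{14}$$

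*Proof.* Put $\Pi_{-1}=I$. Compress $X_j$ to the range of $\Pi_{j-1}$, and let $\Pi_j$ project onto $k_j$ leading eigenvectors of the compression. By Cauchy interlacing, each of the $k_{j-1}-k_j$ remaining eigenvalues is at most $\mu_{k_j+1}(X_j)$. So (13) gives
$$\operatorname{tr}(\Pi_{j-1}X_j)\le\operatorname{tr}(\Pi_jX_{j+1})+\operatorname{tr}\big(\Pi_j(Q_j-L_j)\big)+(k_{j-1}-k_j)\frac{\|A\|^{2j}}\tau,$$
where the last term is present only at corners. Sum over $0\le j\le n$ and use (2). The leftover term $\operatorname{tr}(\Pi_nX_{n+1})$ tends to zero. Indeed, either $\mathbf k$ is finite, or $D_{\max}\le d\,T(\mathbf k)<\infty$ and then $X_n\preceq A^n\Sigma_\infty A^{*n}\to0$. ∎

For the lower estimate, let $k_j=0$ for $j\ge J$, and let $E_j$ be any orthogonal projections of ranks $k_j$. Define
$$\tilde M_J=0,\qquad\tilde P_j=A\tilde M_{j+1}A^*+Q,\qquad\tilde M_j=\tilde P_j^{1/2}E_j\tilde P_j^{1/2},$$
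and put $\tilde X_j=A^j\tilde M_jA^{*j}$. Let $M_0^{(J)}\preceq M_0$ be the solution of (1) started from zero at lag $J$.

**Lemma 3.** *For each $\epsilon>0$ there is $K$, independent of $\lambda$ and of the fading law, such that*
$$\Pr\big(M_0^{(J)}\succeq\tilde M_0-\epsilon I\big)\ge K^{-1}F_{\mathbf k}(\lambda/K).$$

*Proof.* For $V$ with orthonormal columns, put
$$R(P,V,t)=V(V^*P^{-1}V+tI)^{-1}V^*,$$
with $R=0$ if $V$ has no columns. For $t=0$ this is the shorted operator of [11]. It is continuous in all arguments and increasing in $P$. Since $Y^{-1}\succeq V(V^*YV)^{-1}V^*$ for $Y\succ0$,
$$V^*\Gamma V\preceq tI\quad\Longrightarrow\quad(P^{-1}+\Gamma)^{-1}\succeq R(P,V,t).\tag{15}$$

Let $V_j$ consist of the first $k_j$ columns of $U_j$, and suppose $\gamma_{j,k_j}\le t$ for all $j<J$. Then $M_0^{(J)}$ dominates the matrix obtained by replacing each measurement update with $R(\cdot,V_j,t)$. That matrix is continuous in $(U_0,\dots,U_{J-1},t)$. It equals $\tilde M_0$ when $t=0$ and each $V_j$ spans the range of $\tilde P_j^{1/2}E_j$.

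It therefore dominates $\tilde M_0-\epsilon I$ for some $t>0$ and all $(U_j)$ in a nonempty open set. This set has positive Haar measure, and the $U_j$ are independent of the eigenvalues. The condition on the eigenvalues has probability $F_{\mathbf k}(t\lambda)$. ∎

*Proof of Theorem 1(ii).* By (13), $M_0\preceq\Sigma_j+X_j$. So $M_0\succ B$ implies, whenever $k_j\ge1$,
$$\|A\|^{2j}/\gamma_{j,k_j}\ge\mu_{k_j}(X_j)\ge\mu_{k_j}(B-\Sigma_j)>0 .$$
Independence across lags gives the upper bound.

For the lower bound we choose the $E_j$ by downward induction so that $\tilde X_j\succ B-\Sigma_j$. This holds for $j=J$. Assume it for $j+1$, and put $W=A^j\tilde P_j^{1/2}$. Then
$$WW^*=\tilde X_{j+1}+Q_j\succ B-\Sigma_j,$$
so $Y=W^{-1}(B-\Sigma_j)(W^*)^{-1}\prec I$. By Sylvester's law of inertia, $Y$ has $k_j$ positive and $d-k_j$ negative eigenvalues. Let $E_j$ be its positive spectral projection. Then $E_j\succ Y$, which says that $\tilde X_j=WE_jW^*\succ B-\Sigma_j$. At $j=0$ we obtain $\tilde M_0\succ B$, and Lemma 3 applies. ∎

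*Proof of Theorem 1(iii).* Let $\mathbf k$ be a finite pattern with $T(\mathbf k)>D$. Choose projections in (2) with $\sum_j\operatorname{tr}(\Pi_jQ_j)>D$. Working downward in $j$, let $E_j$ project onto the range of $\tilde P_j^{1/2}A^{*j}\Pi_j$. Then
$$\operatorname{tr}(\Pi_j\tilde X_j)=\operatorname{tr}\big(\Pi_j(Q_j+\tilde X_{j+1})\big)\ge\operatorname{tr}(\Pi_jQ_j)+\operatorname{tr}(\Pi_{j+1}\tilde X_{j+1}).$$
Hence $\operatorname{tr}\tilde M_0>D$, and Lemma 3 gives the lower bound.

For the upper bound, given $J$ and $K$, define the *observed pattern* $\hat{\mathbf k}$ by
$$\hat k_j=\min_{0\le i\le\min(j,J)}\#\{p\ge1:\gamma_{i,p}\le K\}.\tag{16}$$
Its values lie in the finite set of patterns that are constant from $J$ on. For such a pattern,
$$\{\hat{\mathbf k}=\mathbf k\}=\{\gamma_{j,k_j}\le K\text{ for all }j\le J\}\cap\{\tau>K\}.\tag{17}$$
By (14) and (17), for fixed $J$ and all large $K$,
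$$\operatorname{tr}M_0\ge D\quad\Longrightarrow\quad T(\hat{\mathbf k})\ge D.\tag{18}$$

Choose $J$ so that all members of $\mathcal K(D)$ vanish from $J$ on. If $D$ is not a level, outage implies $T(\hat{\mathbf k})>D$. Then $\hat{\mathbf k}$ dominates some $\mathbf k\in\mathcal K(D)$, and so $\gamma_{j,k_j}\le K$ for all $j$. The union bound gives (4). ∎

## Appendix B: Estimates for the Two Channel Models

**Lemma 4.** *Assume (R) or (S), and let $k\in\mathcal A$.*

*(a) There is $C$ such that, for all $s,t>0$, $F_k(s)\le Cs^{c_k}$ and, if $k<d$,*
$$\Pr(g_k\le s,\ g_{k+1}\le t)\le Cs^{c_k}\min(1,t)^{c_{k+1}-c_k}.$$
*Here $c_{k+1}-c_k\ge\theta$.*

*(b) Fix $K>0$. The law of $(U,g/\lambda)$, restricted to $\{\gamma_k\le K\}$ and multiplied by $\lambda^{-c_k}$, converges weakly as $\lambda\downarrow0$ to the same restriction of $\nu_k$.*

*Proof.* In (S), both parts follow directly from $\Pr(g\le t)\sim bt^\theta$.

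In (R), the ordered nonzero eigenvalues have the complex Wishart density [12]
$$Z_{d-m,a}^{-1}\prod_{p>m}g_p^ae^{-g_p}\prod_{m<p<q}(g_q-g_p)^2 .$$
Since $(g_q-g_p)^2\le g_q^2$ and $c_p-c_{p-1}=a+2(p-m)-1$ for $p>m$, this density is at most
$$C\prod_{p>m}g_p^{\,c_p-c_{p-1}-1}e^{-g_p}.$$
Integrating each variable separately proves (a).

For (b), substitute $g_p=\lambda\gamma_p$ for $m<p\le k$. This produces the factor $\lambda^{c_k}$, and the same bound justifies dominated convergence. For $q>k$ we have $g_q/\lambda\to\infty$, and $g_q$ acquires the extra factor $g_q^{2(k-m)}$. Integrating out these variables gives $Z_{d-k,a+2(k-m)}$, and hence (7). ∎

In particular, for every $k$ the ratio $F_k(t)/t^{c_k}$ has a positive finite limit as $t\downarrow0$. In (R) with $r\ge d$, the limit for $k=1$ is $Z_{d-1,a+2}/(\theta Z_{d,a})=b$.

**Lemma 5.** *Assume (R) and $D_{\max}<\infty$. For every integer $n\ge1$ there is $C$ such that, for $0<\lambda\le1$ and $0<\epsilon\le1$,*
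$$\Pr\big(\mu_d(\Sigma_\infty-M_0)\le\epsilon\big)\le C\epsilon^{n-d}.$$

*Proof.* It suffices to treat small $\epsilon$. By (13), $\Sigma_\infty-M_0=\sum_jL_j$. Let $h_j^*$ be the first row of the channel at lag $j$. Since $\Gamma_j\succeq h_jh_j^*$, the matrix inversion lemma gives $L_j\succeq z_jz_j^*$, where
$$z_j=\frac{A^jP_jh_j}{\sqrt{1+h_j^*P_jh_j}}.$$
In particular $\|z_j\|^2\le\|\Sigma_\infty\|$.

Take a $\sqrt\epsilon$-net of the unit sphere of $\mathbb C^d$ with $O(\epsilon^{-d})$ points. On the event in the lemma, some net point $w$ satisfies $|w^*z_j|^2\le C\epsilon$ for all $j$.

Fix $w$ and $j<n$, and condition on the channels at lags greater than $j$. This fixes $P_j$, with $Q\preceq P_j\preceq\Sigma_\infty$. The norm of $P_jA^{*j}w$ is bounded below, because $A$ is invertible. Let $\chi\sim\mathcal{CN}(0,1)$ be the component of $h_j$ along this vector, and let $h^\perp$ be the independent orthogonal part. For small $\epsilon$, the inequality $|w^*z_j|^2\le C\epsilon$ implies
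$$|\chi|^2\le C'\epsilon\,(1+\|h^\perp\|^2),$$
which has conditional probability $O(\epsilon)$. Successive conditioning over $j<n$ and a union bound over the net finish the proof. ∎

## Appendix C: High-SNR Limits

### Proof of Theorem 2 for non-exceptional thresholds

Write $\delta=\delta(D)$. By truncation, the minimum in (5) is attained in $\mathcal K(D)$. The lower bound in (4) and Lemma 4 then give
$$\liminf_{\lambda\downarrow0}\lambda^{-\delta}P_{\rm out}(D)>0.\tag{19}$$
As $\lambda\downarrow0$, the outage events decrease to $\{\operatorname{tr}\lim_{\lambda\downarrow0}M_0\ge D\}$. This proves (9) when $\delta=0$.

Now let $\delta>0$, fix $J>\delta/\theta$, and take $K$ large and $\lambda\le1$. Constants $C$ and $O(\cdot)$ do not depend on $K$, $\lambda$ or the variable $t$ below. Constants in $O_K(\cdot)$ may depend on $K$.

The observed pattern (16) has entries in $\mathcal A$ almost surely. Split outage into the finitely many events
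$$\mathcal E_{\mathbf k}=\{\operatorname{tr}M_0\ge D,\ \hat{\mathbf k}=\mathbf k\}.$$

**Step 1: patterns with $c(\mathbf k)>\delta$.** The sum $\sum_{j\le J}c_{k_j}$ equals $c(\mathbf k)$ if $k_J=m$, and is at least $(J+1)\theta$ otherwise. In both cases it exceeds $\delta$. So (17) and Lemma 4(a) give $\Pr(\mathcal E_{\mathbf k})=o(\lambda^\delta)$ for fixed $K$.

**Step 2: patterns with $c(\mathbf k)=\delta$.** The matrix $M_{J+1}$ is independent of the channels at lags $0,\dots,J$, and converges in law to $\pi$. Restrict the joint law of these channels and $M_{J+1}$ to $\{\gamma_{j,k_j}\le K\text{ for all }j\le J\}$, and multiply it by $\lambda^{-\delta}$. By Lemma 4(b), it converges weakly to the same restriction of the product measure in (8).

Under the limit measure $\tau=\infty$, so the condition $\tau>K$ in (17) holds almost everywhere and has a null boundary. By (6), $\operatorname{tr}M_0$ is a continuous function of the variables. Under the limit measure it equals
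$$\operatorname{tr}\big(V_0^*P_0^{-1}V_0+\operatorname{diag}(\gamma_{0,1},\dots,\gamma_{0,k_0})\big)^{-1},$$
where $V_0$ consists of the first $k_0$ columns of $U_0$. This is strictly decreasing in $\gamma_{0,k_0}$ (in (S), in the common eigenvalue). That variable has a density, since $\delta>0$ forces $k_0>m$. Thus $\{\operatorname{tr}M_0=D\}$ is null, and
$$\lambda^{-\delta}\sum_{c(\mathbf k)=\delta}\Pr(\mathcal E_{\mathbf k})\longrightarrow\Lambda^{[K]}<\infty,$$
where $\Lambda^{[K]}$ is (8) with the restrictions $\gamma_{j,k_j}\le K$. By monotone convergence, $\Lambda^{[K]}\uparrow\Lambda(D)$ as $K\to\infty$.

**Step 3: patterns with $c(\mathbf k)<\delta$.** Here $k_J=m$ and $T(\mathbf k)\le D$. By (18), only $T(\mathbf k)=D$ can contribute. We show that, for some $\eta>0$,
$$\Pr(\mathcal E_{\mathbf k})\le CK^{-\eta}\lambda^\delta.\tag{20}$$

Raise the first entry of $\mathbf k$ that equals $m$ to $m+1$. This adds $\theta$ to the cost and strictly raises the level. Hence
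$$\delta\le c(\mathbf k)+\theta.\tag{21}$$

On $\mathcal E_{\mathbf k}$ we have $K<\tau<\infty$, and (14) gives
$$\sum_{j\ge0}\operatorname{tr}(\Pi_jL_j)\le C_J/\tau.\tag{22}$$
Put $q=\mu_d(Q)$, so that $P_j\succeq qI$. The identity
$$P_j-M_j=P_j^{1/2}\big[I-(I+P_j^{1/2}\Gamma_jP_j^{1/2})^{-1}\big]P_j^{1/2}$$
shows that the $p$-th smallest eigenvalue of $P_j-M_j$ is at least $q^2\gamma_{j,p}/(1+q\gamma_{j,p})$. If $k_j\ge1$, the min-max principle shows that $\operatorname{tr}(\Pi_jL_j)$ is at least the $k_j$-th smallest eigenvalue of $L_j$. Since $A$ is invertible and $K$ is large, (22) implies
$$\gamma_{j,k_j}\le C/\tau\qquad(j\le J).\tag{23}$$

Split $\mathcal E_{\mathbf k}$ according to $t<\tau\le2t$, for $t=K,2K,4K,\dots$. On each piece, $\gamma_{j,k_j}\le C/t$ for all $j\le J$, and $\gamma_{j,k_j+1}\le2t$ at some corner. These conditions involve only the eigenvalues at lags $0,\dots,J$. By Lemma 4(a) and (21), their probability is at most
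$$C(\lambda/t)^{c(\mathbf k)}(\lambda t)^\theta\le C\lambda^\delta\,t^{\theta-c(\mathbf k)}.\tag{24}$$
There are three cases.

*Case $m>0$.* The pattern is not finite, so $D_{\max}<\infty$. We have
$$\sum_{j>J}L_j=A^{J+1}(\Sigma_\infty-M_{J+1})A^{*(J+1)},$$
and $\Pi_j=\Pi_J\ne0$ for $j>J$. So (22) also forces $\mu_d(\Sigma_\infty-M_{J+1})\le C/t$. This event is independent of the channels at lags $0,\dots,J$. By Lemma 5 its probability is $O(t^{-\theta-1})$. Multiplying by (24) and summing over $t$ gives (20).

*Case $m=0$ and $c(\mathbf k)>\theta$.* Summing (24) over $t$ gives (20) directly.

*Case $m=0$ and $c(\mathbf k)\le\theta$.* The pattern is nonzero because $D>0$. In (S) it must be $(d,0,\dots)$, so $D=\operatorname{tr}Q$ is exceptional. In (R) it must be $(1,0,\dots)$, so $D=\|Q\|$. As $D$ is not exceptional, $d\ge2$ and $Q$ has a unit eigenvector $e$ with eigenvalue below $D$.

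Here $\tau=\min(\gamma_{0,2},\gamma_{1,1})$ and $P_0=Q+O(1/\tau)$. Let $\phi_j$ be the first column of $U_j$. Invert $P_0^{-1}+\Gamma_0$ in blocks, along $\phi_0$ and its orthogonal complement. The off-diagonal block is bounded, the scalar block is bounded below, and the Schur complement of the scalar block dominates $\gamma_{0,2}I$. Hence
$$\operatorname{tr}M_0=\frac1{\gamma_{0,1}+\phi_0^*P_0^{-1}\phi_0}+O(1/\gamma_{0,2}).\tag{25}$$
This formula uses only that $P_0$ is bounded above and below.

Outage now forces $\phi_0^*(Q^{-1}-D^{-1}I)\phi_0\le C/t$, and so $|e^*\phi_0|^2\le C/t$. This event is independent of the eigenvalues and has probability $O(1/t)$. Multiplying by (24) and summing gives (20).

**Step 4: conclusion.** Steps 1–3 give, for all large $K$,
$$\Lambda^{[K]}\le\liminf_{\lambda\downarrow0}\lambda^{-\delta}P_{\rm out}(D)\le\limsup_{\lambda\downarrow0}\lambda^{-\delta}P_{\rm out}(D)\le\Lambda^{[K]}+CK^{-\eta}.$$
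One value of $K$ shows that the upper limit is finite. Letting $K\to\infty$ shows that both limits equal $\Lambda(D)$, which is positive by (19). ∎

### Proof of Theorem 2 for the exceptional threshold

Let $\mathbf k=(1,0,\dots)$ in (R) and $\mathbf k=(d,0,\dots)$ in (S). It has level $D$ and cost $\theta$, and it dominates every pattern of cost below $2\theta$. With (21), this gives $\delta=2\theta$. By (17), (18) and Lemma 4(a),
$$P_{\rm out}(D)=\Pr(\mathcal E_{\mathbf k})+O_K(\lambda^{2\theta}).$$

Write $\gamma=\gamma_{0,1}$ and $\gamma'=\gamma_{1,1}$. Put $\zeta=\min(\gamma_{0,2},\gamma_{1,2})$ in (R) with $d\ge2$, and $\zeta=\infty$ otherwise. In (R), define $\xi$ from the first columns $\phi_0,\phi_1$ of $U_0,U_1$. The derivation of (23) still applies. So on $\mathcal E_{\mathbf k}$,
$$\gamma'>K,\qquad\gamma\le C_*/\min(\zeta,\gamma'),\tag{26}$$
where $C_*\ge1+\sup\xi$ does not depend on $K$.

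We discard the event
$$\mathcal B=\{\zeta\le K\}\cup\{K<\zeta<\infty,\ \gamma\le C_*K/\zeta\}.$$
It is empty except in (R) with $d\ge2$, where $c_2=2\theta+2$. Splitting $\zeta$ dyadically and using Lemma 4(a) gives
$$\Pr(\mathcal B)\le O_K(\lambda^{2\theta+2})+O_K\Big(\sum_{t=K,2K,4K,\dots}(\lambda/t)^\theta\min(1,\lambda t)^{\theta+2}\Big)=O_K(\lambda^{2\theta}).$$
Outside $\mathcal B$, the conditions (26) imply $\zeta>K\gamma'$, since otherwise $\gamma\le C_*K/\zeta$. Consequently $\mathcal E_{\mathbf k}\setminus\mathcal B$ is the intersection of the outage event with
$$\mathcal G=\{\gamma'>K,\ \gamma\gamma'\le C_*\}\setminus\mathcal B,$$
and $\zeta>K\gamma'$ on $\mathcal G$.

We claim that on $\mathcal G$, for a constant $\beta>0$,
$$\operatorname{tr}M_0-D=\beta\Big(\frac{\xi+O(1/K)}{\gamma'}-\gamma\Big).\tag{27}$$
Note that $\gamma^2$, $\gamma/\gamma'$, $1/\gamma'^2$ and $1/\zeta$ are all $O(1/(K\gamma'))$ on $\mathcal G$.

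In (S), $(Q^{-1}+\gamma'I)^{-1}\preceq M_1\preceq I/\gamma'$. Hence $P_0=Q+(AA^*+O(1/K))/\gamma'$. The expansion $M_0=P_0-\gamma P_0^2+O(\gamma^2)$ gives (27) with $\beta=\operatorname{tr}Q^2$. This also covers (R) with $d=1$.

In (R) with $d\ge2$, (15) and $M_1\preceq\Gamma_1^{-1}$ give
$$\frac{\phi_1\phi_1^*}{\gamma'+1/D}\preceq M_1\preceq\frac{\phi_1\phi_1^*}{\gamma'}+\frac I\zeta .$$
Since $P_0=DI+AM_1A^*$, we obtain $\phi_0^*P_0^{-1}\phi_0=1/D-(\xi+O(1/K))/\gamma'$. Substitution in (25) gives (27) with $\beta=D^2$.

Up to events of probability $O_K(\lambda^{2\theta})$, outage therefore lies between the two events
$$\{\gamma'>K,\ \gamma\gamma'\le\xi\pm C/K\}.$$
Since $F_1(s)\sim bs^\theta$, we have, uniformly in $0<z\le C_*$,
$$\Pr(\gamma'>K,\ \gamma\gamma'\le z)=\int_{s>K\lambda}F_1(z\lambda^2/s)\,dF_1(s)\sim bz^\theta\lambda^{2\theta}\int_{s>K\lambda}s^{-\theta}\,dF_1(s).$$
Integration by parts shows that the last integral is asymptotic to $\theta b\log(1/\lambda)$. The variable $\xi$ is bounded and independent of $(\gamma,\gamma')$. Averaging over $\xi$, and letting first $\lambda\downarrow0$ and then $K\to\infty$, proves (10). ∎

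### Proof of Corollary 2

Under (R), the variables $\beta_i$ of Lemma 1 are almost surely finite. By absolute continuity, the same is true for the Gaussian sequence. They are identically distributed, so Fatou's lemma applied to the indicators of $\{\beta_i>s\}$, with $s\to\infty$, gives (12). The steady state therefore exists, as in Lemma 1.

Suppose first that $D$ is not a level. The proof of Theorem 1(iii) places outage, realization by realization, between the events
$$\{\operatorname{tr}M_0^{(J)}>D\}\qquad\text{and}\qquad\bigcup_{\mathbf k\in\mathcal K(D)}\{\gamma_{j,k_j}\le K\text{ for all }j\}.$$
Both are fixed sets of values of $(\Gamma_0,\dots,\Gamma_J)$. Under (R), both have probability of order $\lambda^{\delta(D)}$, by Lemmas 3 and 4.

The joint density of the $J+1$ channel matrices is a nondegenerate Gaussian density. It lies between constant multiples of two centered i.i.d. Gaussian densities with suitable variances. Changing the variance only rescales $\lambda$, so both events keep their order.

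At a general continuity point, the integer-valued function $\delta$ is locally constant. Apply the result to nearby thresholds on either side that are not levels, and use the monotonicity of $P_{\rm out}$. ∎
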